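\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\F}{\mathbb{F}_q}
\newcommand{\tO}{\tilde{O}}
\newcommand{\TRI}{\textsf{TRIPOD}}
\newcommand{\INT}{\textsf{INTERPOL}}
\title{TRIPOD: A Cube-Root Law for Interactively Verifiable Polynomial Evaluation with Access to the Coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We study a user who delegates many evaluations of a polynomial with $k$ coefficients to a computationally unbounded server. The user may interact with the server and read individual coefficients from a trusted copy. The field has size $4k\le q\le k^{O(1)}$, and the error probability is $q^{-c}$ for a constant $c\ge1$. The INTERPOL algorithm of Sahraei and Avestimehr has key length and user complexity $O(\sqrt k)$. We construct TRIPOD, which reduces both to $\tO(k^{1/3})$, with a constant number of messages and server complexity $\tO(k)$. We also prove that the exponent $1/3$ is optimal. If the key has $s$ symbols, and each evaluation downloads $h$ symbols and reads $t$ coefficients, then $(s+1)(h+1)(t+1)\ge k/60$, for any number of messages. TRIPOD attains this tradeoff up to polylogarithmic factors whenever $h\ge k^\beta$ for a fixed $\beta>0$.
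\end{abstract}

\section{Introduction}
A small device that hands its computations to a cloud server needs a way to check the answers. How small can the device be, if nothing is assumed about the power of the server? We consider this question for the evaluation of a fixed polynomial $f$ with $k$ coefficients. The user preprocesses $f$ once and keeps a secret key. Afterwards, for each of many inputs $x$, the user must either obtain $f(x)$ or catch the server cheating.

Under cryptographic assumptions, very efficient solutions are known \cite{ggp,bgv}. Without them, Sahraei and Avestimehr \cite{interpol} gave the algorithm \INT, in which the key and the work per evaluation are both $O(\sqrt k)$. Later work reduced the user's work by interaction, but made the user store a table longer than $f$ \cite{sma}. The model of \cite{interpol} contains a resource that neither algorithm uses. The polynomial is public, and it is an argument of the verification function. The user can therefore read a few of its coefficients while verifying.

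Our first contribution is an interactive algorithm, named \TRI\footnote{\TRI\ abbreviates \textbf{tri}ple-tradeoff \textbf{po}lynomial \textbf{d}elegation.}, which uses such reads to bring both the key and the work down to $\tO(k^{1/3})$. To the best of our knowledge, no earlier information-theoretic algorithm with a reusable key makes both polynomially smaller than $\sqrt k$.

To achieve this, we arrange the coefficients in an array and build a tree of overlapping sub-arrays. Each inner node carries a short list of parities. These parities force a false claim to spread so widely that the user can follow it into a much smaller sub-array. After a constant number of steps the user reaches a leaf with $O(k^{1/3})$ coefficients and reads them all. The parities occupy $\tO(k^{2/3})$ symbols in total. They are stored at the server, and authenticating them costs the square root of their length.

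Our second contribution is a matching converse. The product of the key length, the download and the number of coefficients read, each increased by one, is always $\Omega(k)$. The proof shows that an honest execution must use up part of the key in every evaluation in which cheating is hard.

\section{Problem Statement}
\label{sec:model}
Let $f(x)=a_0+a_1x+\dots+a_{k-1}x^{k-1}$ be a polynomial over $\F$. Throughout, $k\ge4$ and $q\ge4k$. A \emph{symbol} is an element of $\F$. We use the user-server model of \cite{interpol}, with interaction allowed as in \cite{sma}.

\subsubsection*{\bf The initialization phase}
The user applies a randomized map to $f$ and obtains $(K,\tilde f)$. The user keeps only the secret key $K\in\F^s$. The server receives $f$ and $\tilde f$.

\subsubsection*{\bf At query $j$}
Both parties learn an input $x_j\in\F$.
\begin{itemize}
\item They exchange messages. The messages so far determine who speaks next and when the exchange ends. The server sends at most $h$ symbols in total.
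\item The user may toss private coins and make at most $t$ \emph{probes}, at any time. A probe returns the true value of one coefficient of the user's choice. The server does not see the probes.
\item The user outputs a symbol or rejects.
\end{itemize}
The user may remember everything from earlier queries. Our converse allows this, and our algorithm does not need it. We consider the following properties.
\begin{itemize}
\item {\bf Correctness:} With an honest server, the output is always $f(x_j)$.
\item {\bf (Information-Theoretic) Soundness:} For all $f$, $j$ and $x_1,\dots,x_j$, and every computationally unbounded server that is honest in the first $j-1$ queries, the user outputs a symbol other than $f(x_j)$ in query $j$ with probability at most $\mathcal P$.
\item {\bf Adaptivity:} Suppose the server chooses the inputs, may deviate in every query, and learns after each query whether the user rejected. The probability of a wrong output within $m$ queries is at most $m\mathcal P$.
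\end{itemize}
Every algorithm is required to be correct and sound. We ask which triples $(s,h,t)$ are possible. Complexities count field operations and memory accesses.

\section{Main Results}
Our first result is the algorithm. The notation $\tO$ hides a factor $C(\log q)^C$, where $C$ depends only on the constants $\beta$ and $c$ below.

\begin{theorem}\label{thm:upper}
Fix $0<\beta\le1$ and $c\ge1$. For all integers $\eta,\tau$ with $k^\beta\le\eta\le k$ and $1\le\tau\le k$, there is a correct, sound and adaptive algorithm with $\mathcal P=q^{-c}$ and the following properties.
\begin{itemize}
\item Its key length, download and number of probes are
\[
s=\tO\Big(1+\frac{k}{\eta\tau}\Big),\qquad h=\tO(\eta),\qquad t=\tO(\tau).
\]
\item A query takes $O(\beta^{-2})$ messages and has user complexity $\tO(\eta+\tau)$. Between queries the user stores only the key.
\item The initialization, and the server's work per query, have complexity $\tO(k)$.
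\end{itemize}
\end{theorem}

\begin{rem}
With $\beta=1/3$ and $\eta=\tau=\lceil k^{1/3}\rceil$, the key length and the user complexity are both $\tO(k^{1/3})$. The gain over \INT\ is asymptotic, since the hidden power of $\log q$ is large. It also relies on interaction and probes, which \INT\ does not need.
\end{rem}

\begin{rem}
The key length has to be counted for the question to be meaningful. With a table of $k^{1+\epsilon}\log^{1+o(1)}q$ bits, the user can evaluate $f$ in polylogarithmic time with no server \cite{ku}.
\end{rem}

Our second result is the converse. It places no limit on the number of messages, the user's upload, the size of $\tilde f$, or the running time of either party.

\begin{theorem}\label{thm:lower}
Every correct and sound algorithm with $\mathcal P\le q^{-c}$, $c\ge1$, satisfies
\begin{equation}\label{eq:product}
(s+1)(h+1)(t+1)\ge \frac{k}{60}.
\end{equation}
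More precisely, for every integer $n$ with $s<n\le k$,
\begin{equation}\label{eq:fine}
c\Big(1-\frac kq-\frac{2tn}{k}\Big)\le\frac{s(h+1)}{n-s}+\frac{tn}{k}+\log_q2 .
\end{equation}
\end{theorem}

\begin{rem}
For $q\le k^{O(1)}$ and constant $c$, the two theorems determine the achievable triples with $h\ge k^\beta$ up to polylogarithmic factors. In particular, the least possible sum of key length and user complexity is $\tilde\Theta(k^{1/3})$.
\end{rem}

\begin{rem}
Probes are necessary for the improvement. For $t=0$ and $n=k$, inequality \eqref{eq:fine} gives $s(h+1)\ge(1-o(1))ck$ when $s=o(k)$ and $q/k\to\infty$. By \eqref{eq:product}, no amount of interaction alone improves on the order $\sqrt k$ of \INT.
\end{rem}

\subsection{Comparison with Prior Works}
\INT\ \cite{interpol} writes $f$ as a matrix and stores secret linear combinations of its rows. It trades the key against the download. We use the same check to authenticate a table. The algorithm of \cite{sma} has user complexity $k^\epsilon$ and a table of size $k^{1+\epsilon}$. Streaming interactive proofs \cite{cty} have polylogarithmic key and download, but running them exposes the key.

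Interactive proofs of proximity \cite{rvw,rr} trade the download against the probes, with product $\tO(k)$ in \cite{rr}. This again balances at $\sqrt k$. From these works and \cite{rrr} we take the idea that parities force a cheating server to lie in many places, and the idea of guessing how the lies are distributed.

The closest constructions are sum-check protocols \cite{lfkn} on tensor codes \cite{meir}, especially the high-rate version of Ron-Zewi and Rothblum \cite{rzr}. On a $d$-fold tensor code with $\gamma k$ redundant symbols, one run is guaranteed to detect a lie only with probability of order $\gamma^d$. The exponent $1/3$ requires $\tO(1/\gamma)$ probes, with no such power loss. We obtain this from the parities of hyperbolic codes \cite{gh}, placed on a tree of sub-arrays chosen by dispersers \cite{sipser}. Parities on nested blocks were used for relaxed local correction by Kumar and Mon \cite{km}.

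Two earlier lower bounds involve two of our three parameters. Naor and Rothblum \cite{nr} proved that secret space times download is at least linear for online memory checking, where the server is a passive memory. G\'al and Miltersen \cite{gm} proved that redundancy times probes is at least linear for polynomial evaluation in the bit-probe model, with no server. Theorem~\ref{thm:lower} treats an active server and hidden probes together. Its proof builds on two tools from Maurer's work: the behavior of mutual information under public discussion \cite{m93}, and the view of impersonation as a hypothesis test \cite{m00}.

Below, vectors are bold, $[n]=\{1,\dots,n\}$, $[0:n]=\{0,\dots,n\}$, and $0^0=1$. Powers of two include $1$.

\section{Description of \TRI\ and Proof of Theorem \ref{thm:upper}}
Set $d=\lceil2/\beta\rceil$ and $L=\lceil c\log_2q\rceil+2$. Let $b$ be the least power of two with $b^d\ge k$, and let $r\ge2$ be the least power of two with $r^d\ge k/\tau$. Then
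\begin{equation}\label{eq:par}
r\le b\le q,\quad b^2\le4\eta,\quad b^d\le2^dk,\quad r^d\le 2^dk/\tau .
\end{equation}
Pad the coefficients with zeros to length $b^d$, and write each index as $i=i_1+i_2b+\dots+i_db^{d-1}$ with digits in $[0:b-1]$. For $\mathbf z_1,\dots,\mathbf z_d\in\F^b$, define the multilinear form
\[
A(\mathbf z_1,\dots,\mathbf z_d)=\sum_i a_i\,\mathbf z_1[i_1]\cdots\mathbf z_d[i_d].
\]
It equals $f(x)$ when $\mathbf z_j[i]=x^{ib^{j-1}}$.

A \emph{box} is a set $B=B_1\times\dots\times B_d$, where each $B_j\subseteq[0:b-1]$ has size a power of two. A \emph{claim on $B$} is an assertion $A(\mathbf z_1,\dots,\mathbf z_d)=\hat y$ in which each $\mathbf z_j$ is supported on $B_j$. The user can test such a claim with $|B|$ probes. The algorithm repeatedly replaces a claim by a claim on a smaller box.

\subsubsection*{\bf The tree of boxes}
For all powers of two $n\le b$ and $g\le2n$, the initialization draws a list $\mathcal D_{n,g}$ of $gL$ independent uniform subsets of $[n]$, each of size $\min(n,8n/g)$. We regard the members of $\mathcal D_{|B_j|,g}$ as subsets of $B_j$, by listing $B_j$ in increasing order.

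A \emph{child} $B'=B'_1\times\dots\times B'_d$ of $B$ is obtained by choosing powers of two $g_j\le2|B_j|$ with $g_1\cdots g_d=r$, and a member $B'_j$ of $\mathcal D_{|B_j|,g_j}$ for each $j$. There are at most $L^d$ choices of $(g_1,\dots,g_d)$, so
\begin{equation}\label{eq:child}
|B'|\le 8^d|B|/r,\qquad \#\{\text{children of }B\}\le rL^{2d}.
\end{equation}
We grow the tree from the root $[0:b-1]^d$ to depth $d$.

\subsubsection*{\bf The parities}
For $j\in[d]$, the \emph{labels of stage $j$} are the following strings $(u_j,\dots,u_d)$.
\begin{itemize}
\item Every string of positive integers with $u_j\cdots u_d<r$ is a label, called \emph{numeric}. Its \emph{weight} is this product.
\item The string $(*,\dots,*)$ is a label. Its weight is $r$.
\end{itemize}
Stage $d+1$ has one label, the empty string, which is numeric of weight $1$. Deleting the first entry of a label gives a label of the next stage whose weight is no larger. A stage has at most $r(1+\ln r)^{d-1}\le rL^d$ numeric labels.

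Fix distinct $\alpha_0,\dots,\alpha_{b-1}\in\F$. Given a box $B$ and an integer $u\ge1$, let $\mathbf p_{j,u}[i]=\alpha_i^{u-1}$ for $i\in B_j$, and $\mathbf p_{j,u}[i]=0$ otherwise. The \emph{syndrome} of $B$ lists the values $A(\mathbf p_{1,u_1},\dots,\mathbf p_{d,u_d})$ over the numeric labels of stage $1$. It does not depend on $x$.

\subsubsection*{\bf The key}
The table $\tilde f$ consists of the lists $\mathcal D_{n,g}$ and the syndromes of all boxes of depth less than $d$. We reserve $rL^d$ consecutive symbols for each of the $(rL^{2d})^\ell$ possible paths of length $\ell<d$, so that the address of a syndrome is computed from its path. Write the table column by column into an $\eta\times N$ matrix $\Delta$, filling unused places with zeros.

The user draws independent uniform $\xi_1,\dots,\xi_L\in\F$. Let $\Lambda$ be the matrix whose $l$-th row is $(1,\xi_l,\dots,\xi_l^{\eta-1})$. The key consists of $\xi_1,\dots,\xi_L$ and $\Gamma=\Lambda\Delta$. To \emph{fetch} a part of the table, the user asks the server for the columns that contain it. The user multiplies each received column by $\Lambda$ and checks the result against the corresponding column of $\Gamma$.

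\subsubsection*{\bf Moving a claim to a child}
Suppose the user holds the claim $A(\mathbf z_1,\dots,\mathbf z_d)=\hat y$ on $B$. Put $\mathbf p_{j,*}=\mathbf z_j$. The user will choose vectors $\mathbf v_1,\dots,\mathbf v_d$ one at a time. For a label $\sigma=(u_j,\dots,u_d)$ of stage $j$, let
\[
y_j(\sigma)=A(\mathbf v_1,\dots,\mathbf v_{j-1},\mathbf p_{j,u_j},\dots,\mathbf p_{d,u_d}).
\]
At stage $j$ the user holds alleged values $\hat y_j(\sigma)$ of these quantities, and a power of two $\rho_j$. The number $\rho_j$ is a guess of the least weight at which an alleged value is wrong. At stage $1$ the numeric values are the fetched syndrome of $B$, the starred value is $\hat y$, and $\rho_1=r$.

For a label $\sigma'$ of stage $j+1$ and $i\in B_j$, let $\mathbf w(\sigma')[i]$ be the value of $y_{j+1}(\sigma')$ when $\mathbf v_j$ is the $i$-th unit vector. Multilinearity gives, for $\mathbf v_j$ supported on $B_j$,
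\begin{equation}\label{eq:true}
\begin{aligned}
y_j(u,\sigma')&=\langle\mathbf p_{j,u},\mathbf w(\sigma')\rangle,\\
y_{j+1}(\sigma')&=\langle\mathbf v_j,\mathbf w(\sigma')\rangle,
\end{aligned}
\end{equation}
where inner products are taken over $B_j$. For $j=1,\dots,d$, \emph{step $j$} is as follows.
\begin{enumerate}
\item The server sends a vector $\hat{\mathbf w}(\sigma')$, allegedly $\mathbf w(\sigma')$, for every label $\sigma'$ of stage $j+1$.
\item For every label $(u,\sigma')$ of stage $j$, the user checks that $\hat y_j(u,\sigma')=\langle\mathbf p_{j,u},\hat{\mathbf w}(\sigma')\rangle$.
\item If $j<d$, the user draws $\rho_{j+1}$ uniformly from the powers of two that are at most $\rho_j$. If $j=d$, then $\rho_{j+1}=1$. Let $g_j=\rho_j/\rho_{j+1}$. If $g_j>2|B_j|$, the user abandons the claim without rejecting.
\item The user draws a uniform member $B'_j$ of $\mathcal D_{|B_j|,g_j}$ and a uniform vector $\mathbf v_j$ supported on $B'_j$. The user announces these choices and sets $\hat y_{j+1}(\sigma')=\langle\mathbf v_j,\hat{\mathbf w}(\sigma')\rangle$ for all $\sigma'$.
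\end{enumerate}
Since $g_1\cdots g_d=r$, the box $B'$ is a child of $B$. The new claim on $B'$ is $A(\mathbf v_1,\dots,\mathbf v_d)=\hat y_{d+1}(\emptyset)$. Algorithm~\ref{alg} describes a whole query.

\begin{algorithm}
\caption{\TRI: one query, as run by the user}\label{alg}
\begin{algorithmic}[1]
\Statex {\bf Input:} $x$ and the key.
\Statex {\bf Output:} A symbol, or rejection at the first failed check.
\State Fetch the lists $\mathcal D_{n,g}$. Receive the alleged value $\hat f$ of $f(x)$.
\For{$R=L(4L)^{d^2}$ parallel trials with independent coins}
\State Take the claim $f(x)=\hat f$ on the root.
\For{$\ell=1,\dots,d$}
\State Fetch the syndrome of the current box.
\State Run steps $1,\dots,d$ to get a claim on a child.
\State If the claim was abandoned, end this trial.
\EndFor
\State Probe the current box and check the claim.
\EndFor
\State Output $\hat f$.
\end{algorithmic}
\end{algorithm}

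\begin{lemma}\label{lem:cost}
\TRI\ is correct and has the costs stated in Theorem~\ref{thm:upper}.
\end{lemma}
The proof is in Appendix A. We turn to soundness.

\subsection{Proof of Soundness}
Call the lists \emph{good} if, for all $n$ and $g$, every subset of $[n]$ with at least $g/2$ elements meets at least half of the members of $\mathcal D_{n,g}$.

\begin{lemma}\label{lem:lists}
The lists are good with probability at least $1-2^{-L}$.
\end{lemma}
\begin{IEEEproof}
For $g\le8$ every member is $[n]$. For $g\ge16$, fix a set of exactly $g/2$ elements. One member misses it with probability at most $(1-\frac{g}{2n})^{8n/g}\le e^{-4}<1/16$. At least half of the members therefore miss it with probability at most $2^{gL}16^{-gL/2}=2^{-gL}$. There are at most $n^{g/2}\le2^{gL/2}$ such sets and at most $L^2$ pairs $(n,g)$. The total probability of failure is at most $L^22^{-8L}\le2^{-L}$.
\end{IEEEproof}

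A trial is \emph{on track} at stage $j$ if some $\hat y_j(\sigma)$ is wrong and the least weight $\omega$ of such a label satisfies $\rho_j\le\omega<2\rho_j$. A trial with a false claim and a true syndrome is on track at stage $1$. A trial that is on track at stage $d+1$ has a false new claim. The next lemma is the core of the analysis.

\begin{lemma}\label{lem:step}
Suppose the lists are good and a trial is on track at stage $j\le d$. For every server message that passes the check of step $j$, the trial is on track at stage $j+1$ with probability at least $\pi=1/(4L)$.
\end{lemma}
\begin{IEEEproof}
Take a label of weight $\omega$ whose value is wrong, and delete its first entry. By \eqref{eq:true} and the check, the vector sent for the resulting label is wrong. Now let $\sigma'$ be a label of least weight $\omega'$ for which
\[
\boldsymbol\delta=\hat{\mathbf w}(\sigma')-\mathbf w(\sigma')\ne\mathbf 0 .
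\]
We have just seen that $\sigma'$ exists and that $\omega'\le\omega$.

We claim that $\boldsymbol\delta$ has at least $\omega/\omega'$ nonzero entries. Suppose it has $\nu$ of them, with $1\le\nu<\omega/\omega'$. Then $\omega'<\omega\le r$, so $\sigma'$ is numeric. For each $u\in[\nu]$, the string $(u,\sigma')$ is a label of weight $u\omega'<\omega$, so its alleged value is right. By \eqref{eq:true} and the check,
\[
\sum_{i\in B_j}\alpha_i^{u-1}\boldsymbol\delta[i]=0\qquad\text{for }u=1,\dots,\nu .
\]
This is an invertible Vandermonde system in the $\nu$ nonzero entries, a contradiction.

Let $\rho$ be the power of two with $\rho\le\omega'<2\rho$. Then $\rho\le\rho_j$, and $\rho=1$ if $j=d$. Hence $\rho_{j+1}=\rho$ with probability at least $1/(1+\log_2r)\ge1/L$. In that case $\boldsymbol\delta$ has at least $\omega/\omega'>g_j/2$ nonzero entries, and so the claim is not abandoned. The set $B'_j$ meets the support of $\boldsymbol\delta$ with probability at least $1/2$. If it does, then $\langle\mathbf v_j,\boldsymbol\delta\rangle\ne0$ with probability $1-1/q\ge1/2$.

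When all three events occur, $\hat y_{j+1}(\sigma')$ is wrong. Every label of smaller weight has a right value, by the choice of $\sigma'$. The trial is therefore on track.
\end{IEEEproof}

Consider an \emph{ideal user}, who compares each received column with the true column of $\Delta$ instead of using the key.

\begin{lemma}\label{lem:ideal}
If the lists are good and $\hat f\ne f(x)$, the ideal user accepts with probability at most $2^{-L}$, whatever happened in earlier queries.
\end{lemma}
\begin{IEEEproof}
We may assume that all columns sent are right, since otherwise the user rejects. We show by induction on $\ell$ that if $a$ trials are on track and $\ell$ steps remain, the probability of acceptance is at most $(1-\pi^\ell)^a$.

For $\ell=0$, a trial on track has a false claim, which the probes expose. For $\ell\ge1$, fix the server's next message to all the trials. If no check fails, each of the $a$ trials stays on track with probability at least $\pi$, and they do so independently. The probability of acceptance is thus at most
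\[
\big(1-\pi+\pi(1-\pi^{\ell-1})\big)^a=(1-\pi^\ell)^a .
\]
At the start $a=R$ and $\ell=d^2$, which gives at most $e^{-L}$.
\end{IEEEproof}

Run the real and the ideal user with the same coins against the same server. The two executions agree until, in some query, the first wrong column of that query passes the real check. The ideal execution is independent of $\xi_1,\dots,\xi_L$. The error in its first wrong column in a given query is the coefficient vector of a nonzero polynomial of degree less than $\eta$. This polynomial vanishes at all the $\xi_l$ with probability at most $(\eta/q)^L\le2^{-L}$.

If the server is honest before query $j$, only query $j$ can separate the two executions up to that point. With Lemmas~\ref{lem:lists} and~\ref{lem:ideal}, the probability of a wrong output is at most $3\cdot2^{-L}\le q^{-c}$.

\subsection{Adaptivity of \TRI}
The ideal execution remains independent of the $\xi_l$ when the server chooses the inputs and sees the verdicts. Over $m$ queries, the two executions therefore differ with probability at most $m2^{-L}$. The ideal user gives a wrong output with probability at most $(m+1)2^{-L}$. The sum is at most $mq^{-c}$, which completes the proof of Theorem~\ref{thm:upper}.

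\section{Description of the Attack and Proof of Theorem \ref{thm:lower}}
In this section, information is measured with logarithms to base $q$. By adding empty messages and dummy symbols, we may assume that every query consists of exactly $h$ exchanges, each a user message followed by one server symbol. A closing message of the user is postponed to the next query. Fix $n$ with $s<n\le k$, and put
\[
\theta=\frac{tn}{k},\qquad m=\Big\lceil\frac{n-s}{h+1}\Big\rceil .
\]

In the \emph{honest experiment} $P$, we draw a uniform polynomial $f$, uniform inputs $x_1,\dots,x_m$, and a uniform set $S$ of $n$ coefficient positions, all independently. We then run the initialization and $m$ honest queries. A probe in $S$ is called a \emph{hit}. The execution does not depend on $S$, so the expected number of hits in each query is at most $\theta$. We follow three random variables.
\begin{itemize}
\item $Y$ consists of $f$, $\tilde f$ and all the coins of the honest server.
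\item $Z$ consists of $S$, the coefficients outside $S$, and the inputs and messages so far.
\item $U$ consists of $Z$, the key, all the coins that the user tosses in the $m$ queries, and the answers to the probes so far.
\end{itemize}
For a given query, let $W_i$ be the $i$-th server symbol, and let $U_i,Z_i$ be the values of $U,Z$ just before it is sent.

\begin{lemma}\label{lem:info}
In some query $j\le m$,
\[
\sum_{i=1}^hI(U_i;W_i\mid Z_i)\le\frac sm+\theta .
\]
\end{lemma}
\begin{IEEEproof}
Consider $\Phi=I(U;Y\mid Z)\ge0$. Initially the user's coins are independent of $(K,Y,Z)$, so $\Phi\le H(K)\le s$. It changes as follows.
\begin{itemize}
\item A new input is independent of $(U,Y)$ and leaves $\Phi$ unchanged.
\item A user message $M$ is a function of $U$. Hence $\Phi=I(M;Y|Z)+I(U;Y|Z,M)$, and $\Phi$ does not increase.
\item A server symbol $W$ is a function of $(Y,Z)$. Hence $\Phi=I(U;W|Z)+I(U;Y|Z,W)$, and $\Phi$ decreases by exactly $I(U;W|Z)$.
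\item The probes between two of these events increase $\Phi$ by at most the entropy of their answers given $U$. The variable $U$ and the preceding answers determine whether there is another probe, and where. They also determine its answer unless it is a hit. By the chain rule, the increase is at most the expected number of hits.
\end{itemize}
The total decrease over the $m$ queries is thus at most $s+m\theta$. The lemma follows by averaging.
\end{IEEEproof}

Fix this $j$. In the \emph{attack experiment} $Q$, the polynomial and the inputs are again uniform. The server draws $S$ itself and is honest in the first $j-1$ queries. In query $j$, it samples each $W_i$ afresh from the conditional law $P(W_i\mid Z_i)$, and sends $0$ if that law is undefined. It can do so because it knows $Z_i$.

Let $V_0$ be the value of $U$ just before $x_j$ is revealed. Let $J\le h$ be the number of server symbols in query $j$ that precede the first hit of that query, with $J=h$ if there is no hit. Put
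\[
V=(V_0,x_j,W_1,\dots,W_J).
\]
From $V$ one can replay the user's actions in query $j$ until the first hit, or to the end if there is none. In the honest experiment, we also draw a polynomial $f^*$ from $P(f\mid V_0)$, independently of everything else given $V_0$.

\begin{lemma}\label{lem:div}
The Kullback--Leibler divergence between the law of $(V,f^*)$ under $P$ and the law of $(V,f)$ under $Q$ satisfies
\[
D(P_{V,f^*}\,\|\,Q_{V,f})\le \frac sm+\theta .
\]
\end{lemma}
\begin{IEEEproof}
The triple $(V_0,x_j,f)$ has the same law in both experiments. Under $Q$, the rest of $V$ is generated from $V_0$ and fresh randomness, so $f$ is independent of $V$ given $V_0$. The second coordinate therefore has the same conditional law given $V$ on both sides, and the divergence equals $D(P_V\|Q_V)$.

The tuple $(V_0,x_j,W_1,\dots,W_{i-1})$ determines whether $J\ge i$. When $J\ge i$, this tuple and $U_i$ determine each other. The next symbol then has law $P(W_i|U_i)$ under $P$ and law $P(W_i|Z_i)$ under $Q$. By the chain rule,
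\[
D(P_V\|Q_V)=\sum_{i=1}^h\mathbb E_P\Big[\mathbf 1_{J\ge i}\,D\big(P_{W_i|U_i}\|P_{W_i|Z_i}\big)\Big].
\]
Removing the indicators can only increase the sum. Since $U_i$ contains $Z_i$, the $i$-th term then becomes $I(U_i;W_i|Z_i)$. Now apply Lemma~\ref{lem:info}.
\end{IEEEproof}

Let $\mathcal E$ be the set of pairs $(v,\phi)$ such that, according to $v$, the user finishes query $j$ without a hit and outputs a symbol other than $\phi(x_j)$. Soundness gives $Q_{V,f}(\mathcal E)\le q^{-c}$.

\begin{lemma}\label{lem:event}
$P_{V,f^*}(\mathcal E)\ge1-2\theta-k/q$.
\end{lemma}
\begin{IEEEproof}
Under $P$ the output is $f(x_j)$. The event therefore fails only if query $j$ has a hit or $f^*(x_j)=f(x_j)$. A hit has probability at most $\theta$. Since $x_j$ is independent of $(f,f^*)$, the probability that $f^*\ne f$ and $f^*(x_j)=f(x_j)$ is at most $(k-1)/q$. It remains to show that $P(f^*=f)\le\theta+1/q$.

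Let $G$ be the event that the first $j-1$ queries contain at most $j-1$ hits. By Markov's inequality, $G$ fails with probability at most $\theta$. Condition on the tuple $T$ that consists of $S$, the coefficients outside $S$, the user's coins for the queries, and $x_1,\dots,x_{j-1}$. Then $f$ is uniform over $q^n$ polynomials.

Given $T$, the variable $V_0$ is determined by the key, the server's symbols and the answers to the hits. On $G$ it therefore lies in a set $\mathcal V$ of size at most $q^{s+(j-1)(h+1)}\le q^{n-1}$, by the choice of $m$. Hence
\begin{align*}
P(f^*=f,\,G\mid T)&\le\sum_{v\in\mathcal V}\sum_\phi q^{-n}P(f^*=\phi\mid V_0=v)\\
&=|\mathcal V|\,q^{-n}\le1/q ,
\end{align*}
as required.
\end{IEEEproof}

Apply the data processing inequality to the indicator of $\mathcal E$. Since a binary variable has entropy at most $\log_q2$, Lemmas~\ref{lem:div} and~\ref{lem:event} give
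\begin{align*}
\frac sm+\theta&\ge P_{V,f^*}(\mathcal E)\log_q\frac1{Q_{V,f}(\mathcal E)}-\log_q2\\
&\ge c\Big(1-2\theta-\frac kq\Big)-\log_q2 .
\end{align*}
This proves \eqref{eq:fine}, because $m\ge(n-s)/(h+1)$.

For \eqref{eq:product}, take $n=\lfloor k/(12(t+1))\rfloor$. If $n>s$, we substitute $\theta\le\frac1{12}$, $k/q\le\frac14$ and $\log_q2\le\frac14$ into \eqref{eq:fine}, and obtain $n-s\le4s(h+1)$. This also holds when $n\le s$. Therefore
\[
\frac{k}{12(t+1)}<n+1\le5(s+1)(h+1),
\]
which completes the proof of Theorem~\ref{thm:lower}.

\section{Generalization to Multivariate Polynomials}
Let $f$ have $\mu$ variables $X_1,\dots,X_\mu$ and degree less than $D$ in each, where $D$ is a power of two. Both theorems hold with $k=D^\mu$ and $q\ge4k$.

For Theorem~\ref{thm:upper}, give the monomial $\prod_lX_l^{e_l}$ the index $\sum_le_lD^{l-1}$. Each binary digit of the index that equals $1$ contributes a fixed factor $X_l^{2^p}$ to the monomial. Since $b$ is a power of two, grouping the digits writes an evaluation of $f$ as $A(\mathbf z_1,\dots,\mathbf z_d)$, with vectors computable in $\tO(b)$ operations. \TRI\ verifies any claim of this form.

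The proof of Theorem~\ref{thm:lower} uses only one property of polynomial evaluation: two distinct polynomials agree on at most a fraction $(k-1)/q$ of the inputs. Here the fraction is at most $\mu(D-1)/q\le(k-1)/q$, by the Schwartz--Zippel lemma.

\section*{Appendix A: Proof of Lemma \ref{lem:cost}}
With an honest server every column is right. By \eqref{eq:true}, every alleged value is then right as well. All checks pass, whether or not the lists are good, and the output is $f(x)$. For the costs, note that $d$ is a constant and that $L$ and $R$ are $\tO(1)$.

\subsubsection*{\bf Key}
The lists occupy at most $8L^3b=\tO(\eta)$ symbols. By \eqref{eq:par} and \eqref{eq:child}, the syndromes occupy
\[
\sum_{\ell<d}(rL^{2d})^\ell\, rL^d=\tO(r^d)=\tO(k/\tau)
\]
symbols. Hence $s=L(N+1)=\tO(1+k/(\eta\tau))$.

\subsubsection*{\bf User}
The lists, and each syndrome, lie in $\tO(1)$ columns. A column has $\eta$ symbols and is checked in $O(L\eta)$ operations. One step takes $\tO(br)=\tO(\eta)$ symbols and operations. By \eqref{eq:child}, a box of depth $d$ has at most $8^{d^2}b^d/r^d=O(\tau)$ entries, so the last check of a trial takes $O(\tau)$ probes and operations. The trials run in parallel, so a query has $O(d^2)=O(\beta^{-2})$ messages.

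\subsubsection*{\bf Computing a syndrome}
We show that the syndrome of a box with $M$ entries and at most $d$ directions takes $\tO(M+r)$ operations. For a vector $\mathbf v$ of length $n$, the sums $\sum_i\mathbf v[i]\alpha_i^{u-1}$ for $u\in[w]$ are the first $w$ coefficients of the power series $\sum_i\mathbf v[i]/(1-\alpha_iX)$. Polynomials can be multiplied, and power series inverted, in quasi-linear time \cite{gg}. Adding the fractions along a binary tree and dividing once therefore gives these sums in $\tO(n+w)$ operations.

Round each entry of a numeric label up to a power of two. This covers the labels by at most $L^d$ grids $[w_1]\times\dots\times[w_d]$, each with at most $2^dr$ points. For one grid, apply the above transform to all the lines in one direction at a time. Treat first the directions in which the lines do not get longer. The size of the array then decreases and afterwards increases, so it never exceeds $\max(M,2^dr)$. This gives the claimed cost.

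\subsubsection*{\bf Server and initialization}
In step $j$, the server contracts the coefficient array with $\mathbf v_1,\dots,\mathbf v_{j-1}$. For each of the at most $b$ slices in direction $j$, it then computes the syndrome and the starred value. This takes $\tO(b^d+br)=\tO(k)$ operations. In the initialization, the syndromes at depth $\ell<d$ take
\[
(rL^{2d})^\ell\cdot\tO\big(b^d(8^d/r)^\ell+r\big)=\tO(k)
\]
operations. Drawing the lists and computing $\Gamma$ take $\tO(\eta N)=\tO(k)$ more. \hfill$\blacksquare$
\end{document}
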